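# Solving Harmonic Lyapunov and Riccati Equations with One or Several Frequencies by Quasi-Optimal Truncations

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns the approximation in operator norm of the solutions of infinite-dimensional harmonic Lyapunov and Riccati equations. Riedinger and Daafouz proposed a truncation for periodic systems with bounded coefficients, without a rate of convergence. We allow any finite number of frequencies, with no arithmetic condition, and coefficients in a Stepanov class that equals $L^1$ in the periodic case. For exponentially stable systems, we prove that a tapered truncation of the same size is quasi-optimal. At every large order $m$, its error is at most a constant times the distance from the Lyapunov solution to the Toeplitz operators of bandwidth $\rho m$, where $\rho<1$ is chosen freely. The original truncation has worst-case error of exact order $\log m/m$ for bounded periodic data, against the optimal $1/m$, and it can fail for two frequencies. We also treat Lyapunov equations that are uniquely solvable without being stable, using a system of twice the size when the frequencies are incommensurate. Finally, for detectable LQ problems with bounded input data and a given stabilizing gain, a Kleinman iteration at one fixed large order converges to a quasi-optimal approximation of the Riccati solution.

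## I. Introduction

Harmonic models replace a linear time periodic system by a time-invariant system of infinite dimension, and they are widely used for power converters. Blin et al. [2] proved the equivalence of the two descriptions and derived algebraic Lyapunov and Riccati equations for control design. However, a converter that links two grids, or whose switching is not synchronized with its grid, is not periodic. Its coefficients are discontinuous and involve incommensurate frequencies.

The central difficulty is to reduce the harmonic equations to finite dimension. Riedinger and Daafouz [1] observed that the truncations of a Hurwitz harmonic matrix can remain unstable at all large orders. They therefore truncated the equation satisfied by the phasors of the solution. Their main result [1, Thm. 11] asserts convergence, without a rate, for one frequency and a state matrix in $L^\infty$. Their Riccati algorithm [1, Thm. 13] chooses a new order at each step. Later work covers matrix inequalities [3], [4], software [5] and a variable fundamental frequency [6].

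For a single frequency, related convergence results are available for harmonic balance with differentiable data [7], [8], for Hill's method [9], [10], and for the Koopman–Hill method with exponentially decaying phasors [11]. The usual argument relies on the compactness of periodic integration, which is lost with several frequencies. In that case, the Galerkin and regularization results of Moser [12] and Samoilenko [13] use smoothness and positivity conditions on the coefficients. We know of no quasi-optimal operator-norm result under exponential stability or unique solvability alone.

Our objective is to prove such a result. We work with any number of frequencies and with the coefficient class of Definition 1, which allows discontinuous and unbounded functions.

1. For exponentially stable systems, a tapered truncation of large order is Hurwitz (Theorem 1) and solves the Lyapunov equation quasi-optimally (Theorem 2, the main result). The truncation of [1] can fail for a stable $2\times2$ system with two frequencies (Proposition 1).
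2. For one frequency and $L^1$ coefficients, we give the necessary and sufficient condition for the truncation of [1] to converge. For bounded coefficients we find its sharp rate and constant (Theorem 3).
3. For incommensurate frequencies, unique solvability for every continuous right-hand side suffices for quasi-optimality, provided the unknowns are doubled (Theorem 4).
4. Under Assumption 1 (bounded input data, a stabilizing gain and detectability), the Riccati equation is solved quasi-optimally with one fixed order (Theorem 5).

Several ingredients are classical. Smooth frequency cutoffs go back to de la Vallée Poussin [14], and the damping of the upper harmonics resembles Tadmor's spectral viscosity [15]. Lemma 2 is a semiclassical parametrix construction [16] with an operator-valued symbol. Dilated cutoffs also serve as a tool in finite section theory [17]. Other borrowed arguments are credited where they occur.

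Section II collects preliminaries and Section III defines the truncations. Their spectral properties are studied in Section IV. Sections V and VI treat the Lyapunov and Riccati equations, Section VII applies the results to LQ control, and Section VIII concludes.

**Notations:** $j$ is the imaginary unit and $\mathbb T^d:=(\mathbb R/2\pi\mathbb Z)^d$ carries its normalized measure. The symbol $|\cdot|$ denotes the Euclidean norm of a state, the spectral norm of a matrix, and the maximum norm on $\mathbb R^d$. $C^0$ is the space of continuous matrix functions on $\mathbb T^d$, with the norm $\|\cdot\|_\infty$. For operators on $C^0$, $\|\cdot\|$ is the induced norm and $[\cdot,\cdot]$ is the commutator. Translations are written $\tau_hF:=F(\cdot+h)$. The constant $C$ may change from line to line and never depends on $m$.

## II. Mathematical Preliminaries

Fix a frequency vector $\omega\in\mathbb R^d$. A function $F$ on $\mathbb T^d$ represents the signals $t\mapsto F(\theta+\omega t)$, which we call its restrictions to *lines*. Whenever we write $d=1$, we assume $\omega=2\pi/T>0$.

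### A. Block Toeplitz matrices and coefficient class

The phasors of $F\in L^1(\mathbb T^d)$ are its Fourier coefficients $F_k$, $k\in\mathbb Z^d$. Set $\mathcal T(F):=(F_{k-l})_{k,l}$ and $\mathcal N:=\mathrm{diag}(jk\cdot\omega\,Id_n)$. By Parseval's identity,
$$\|\mathcal T(F)\|_{\ell^2}=\|F\|_\infty. \tag{1}$$
Let $\mathbb P_m$ be the space of matrix trigonometric polynomials with $F_k=0$ for $|k|>m$, and let $\Pi_m$ be the Fourier projection onto it. Put
$$E_m(F):=\inf_{X\in\mathbb P_m}\|F-X\|_\infty .$$
By (1), this is the distance from $\mathcal T(F)$ to the block Toeplitz operators of bandwidth $m$. It tends to zero exactly when $F\in C^0$.

**Definition 1.** For $\sigma>0$, let
$$\|F\|_\sigma:=\operatorname*{ess\,sup}_\theta\int_0^\infty e^{-\sigma t}|F(\theta+\omega t)|\,dt,\qquad w_F(\delta):=\sup_{|h|\le\delta}\|\tau_hF-F\|_\sigma .$$
The Stepanov class $\mathbb S$ consists of the integrable functions that are limits of continuous functions for $\|\cdot\|_\sigma$.

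We have
$$\|F\|_{L^1}\le\sigma\|F\|_\sigma\le\|F\|_\infty,\qquad \|F\|_\alpha\le\max(1,\sigma/\alpha)\|F\|_\sigma . \tag{2}$$
For $\alpha<\sigma$, the last bound follows from $e^{-\alpha t}=e^{-\sigma t}+(\sigma-\alpha)\int_0^te^{-\alpha r}e^{-\sigma(t-r)}dr$. Thus $\mathbb S$ does not depend on $\sigma$.

By density, every $F\in\mathbb S$ satisfies $w_F(\delta)\to0$ as $\delta\to0$, and $\|F\|_\sigma\to0$ as $\sigma\to\infty$. Likewise, $\mathbb S$ is stable under multiplication by its bounded elements. It contains each waveform $f(k\cdot\theta)$ with $f\in L^1(\mathbb T)$ and $k\cdot\omega\neq0$, since the norm of such a waveform is at most $C\|f\|_{L^1}$. In particular, $\mathbb S=L^1$ when $d=1$.

If continuous functions converge to $F\in\mathbb S$, their restrictions to lines converge in $L^1_{loc}(\mathbb R)$, uniformly in $\theta$. Hence $F(\theta+\omega\,\cdot)\in L^1_{loc}$ is defined for every $\theta$ and depends continuously on $\theta$. By this continuity, products and inequalities pass to every line.

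### B. Operator norms and transition matrices

For $X\in C^0$ and $F\in\mathbb S$, we write $DX=F$ if $jk\cdot\omega X_k=F_k$ for all $k$. Comparing phasors shows that this is equivalent to
$$X(\theta+\omega t)-X(\theta)=\int_0^tF(\theta+\omega r)\,dr\quad\text{for all }\theta,t .$$
For $\operatorname{Re}z\ge\sigma$, the inverse of $z-D$ is
$$H_zF(\theta):=\int_0^\infty e^{-zt}F(\theta+\omega t)\,dt,\qquad\|H_zF\|_\infty\le\|F\|_\sigma . \tag{3}$$
It maps $\mathbb S$ to $C^0$ and commutes with translations. We put $H:=H_\sigma$.

For an $n\times n$ matrix function $A\in\mathbb S$, let $\Phi_\theta(t)$ be the transition matrix of $\dot x=A(\theta+\omega t)x$ from time $0$. It is continuous in $(\theta,t)$ by Gronwall's inequality. We also put $MX:=A^*X+XA$.

**Definition 2.** $A$ is *Hurwitz*, with constants $c\geq1$ and $\alpha>0$, if $|\Phi_\theta(t)|\le ce^{-\alpha t}$ for all $\theta$ and all $t\ge0$. We then set
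$$\kappa:=c^2\max(1,\sigma/\alpha). \tag{4}$$

For $d=1$, this means that the Floquet multipliers lie in the open unit disc. By Gronwall's inequality, a perturbation of $L^\infty$ norm at most $\alpha/(2c)$ leaves $A$ Hurwitz, with constants $c$ and $\alpha/2$.

**Lemma 1.** Let $A\in\mathbb S$ be Hurwitz, $F\in\mathbb S$ and $\operatorname{Re}s\ge0$. The equation $DX+MX-sX+F=0$ has exactly one solution in $C^0$, namely
$$X(\theta)=\int_0^\infty e^{-st}\Phi_\theta(t)^*F(\theta+\omega t)\Phi_\theta(t)\,dt, \tag{5}$$
and $\|X\|_\infty\le\kappa\|F\|_\sigma$. The same holds with $A^*X$ in place of $MX$, after deleting the last factor in (5).

*Proof:* For any solution, the derivative of $e^{-st}\Phi_\theta(t)^*X(\theta+\omega t)\Phi_\theta(t)$ is minus the integrand of (5). This gives uniqueness. The integral converges uniformly in $\theta$, so it is continuous, and (2) gives the bound. Since $\Phi_\theta(t+r)=\Phi_{\theta+\omega r}(t)\Phi_\theta(r)$, the part of the integral over $[r,\infty)$ equals $e^{-sr}\Phi_\theta(r)^*X(\theta+\omega r)\Phi_\theta(r)$. Differentiating in $r$ yields the equation. The one-sided case is identical. ∎

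## III. Problem statement

Let $A,Q\in\mathbb S$, $\mathcal A:=\mathcal T(A)$ and $\mathcal Q:=\mathcal T(Q)$. We look for $\mathcal P=\mathcal T(P)$, with $P\in C^0$, such that
$$(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)+\mathcal Q=0. \tag{6}$$
Products of Toeplitz matrices are read as Toeplitz matrices of products. Thus (6) is the symbol equation
$$DP+MP+Q=0. \tag{7}$$

**Definition 3.** Given weights $u_k,v_k$ that vanish for $|k|>m$, the truncated equation for $X\in\mathbb P_m$ is
$$\big(jk\cdot\omega-\sigma(1-u_k)\big)X_k+v_k\Big(Q_k+\sum_{|l|\le m}\big((A_{l-k})^*X_l+X_lA_{k-l}\big)\Big)=0,\quad|k|\le m. \tag{8}$$

- The *plain* truncation has $u_k=v_k=1$ for $|k|\le m$.
- The *tapered* truncation has $u_k=\varphi(k/m)$ and $v_k=\psi(k/m)$. Here $\rho\in(0,1)$ is fixed, and $\varphi,\psi:\mathbb R^d\to[0,1]$ are smooth even functions with compact support in $(-1,1)^d$. We require $\varphi=1$ on $[-\rho,\rho]^d$ and $\psi=1$ on the support of $\varphi$.

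When (8) has a unique solution, we denote it by $\tilde P_m$ and set $\tilde{\mathcal P}_m:=\mathcal T(\tilde P_m)$.

For $d=1$, the plain truncation is the one of [1]. Both versions have $n^2(2m+1)^d$ unknowns, and they differ only by a scaling of the rows and a change of the diagonal. Since the weights are real and even, $\tilde P_m$ is Hermitian when $Q$ is.

**Remark 1.** Two points in [1, Thm. 11] need correction, so we do not rely on that theorem. Its operator-norm conclusion is derived from [1, Prop. 3], which bounds $\|P\|_\infty$ by $\|P\|_{L^2}$. For the Dirichlet kernel these norms are $2m+1$ and $\sqrt{2m+1}$. Also, invertibility of $\mathcal A-\mathcal N$ does not make (6) uniquely solvable, as $A=\mathrm{diag}(1,-1)$ shows. Theorem 3 supplies the exact hypothesis and a proof.

Let $U_m,V_m$ multiply the $k$-th phasor by $u_k,v_k$. Then (8) reads
$$DX+V_m(MX+Q)-\sigma(I-U_m)X=0. \tag{9}$$
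Define the bounded operators $\Gamma:=H(\sigma+M)$ and $\Gamma_m:=\sigma U_mH+V_mHM$ on $C^0$. We write $\Gamma[A]$ and $\Gamma_m[A]$ when $A$ varies. Equations (7) and (9) are respectively equivalent to
$$(I-\Gamma)P=HQ,\qquad(I-\Gamma_m)X=V_mHQ \tag{10}$$
in $C^0$. As $H(MP+Q)=P-\sigma HP$, the error satisfies
$$(I-\Gamma_m)(P-\tilde P_m)=\varepsilon_m(P):=(I-V_m)P+\sigma H(V_m-U_m)P. \tag{11}$$

For a smooth compactly supported $f$, define the rapidly decreasing function $\check f$ by $f(\xi)=\int_{\mathbb R^d}\check f(y)e^{j\xi\cdot y}dy$. In the tapered case,
$$U_mX=\int\check\varphi(y)\,\tau_{y/m}X\,dy,\qquad V_mX=\int\check\psi(y)\,\tau_{y/m}X\,dy. \tag{12}$$
These operators are uniformly bounded on $C^0$ and equal the identity on $\mathbb P_{\rho m}$. Therefore
$$\|\varepsilon_m(P)\|_\infty\le\big(1+\|\check\varphi\|_{L^1}+2\|\check\psi\|_{L^1}\big)E_{\rho m}(P). \tag{13}$$
It remains to bound $(I-\Gamma_m)^{-1}$ uniformly in $m$. For $d\ge2$, the numbers $k\cdot\omega$ do not tend to infinity with $k$, and $H$ is not compact.

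## IV. Spectral properties of the truncations

The two tapers describe a path from $D+M$ to $D-\sigma$. As $k$ moves outwards, the damping is first switched on while $M$ is kept whole. The coupling $M$ is removed only when the damping dominates it. We show that every operator on this path is invertible, and that this controls the truncation.

### A. An inversion lemma

**Lemma 2.** Let $Z,W$ be operators of norm at most $\ell$ on the continuous functions from $\mathbb T^d$ to a finite-dimensional normed space. Assume that $Z$ commutes with translations, and that $I-\varphi(\xi)Z-\psi(\xi)W$ has an inverse of norm at most $\gamma$ for every $\xi\in\mathbb R^d$. Put $\eta_m:=\sup_{|h|\le1/m}\|[W,\tau_h]\|$. There is $C_0$, depending only on $d,\varphi,\psi,\ell$, such that $C_0\gamma^{d+3}\eta_m\le1$ implies
$$\|(I-U_mZ-V_mW)^{-1}\|\le C_0\gamma^{d+3}.$$

*Proof:* Note that $\gamma\ge1$. Set $a(\xi):=\varphi(\xi)Z+\psi(\xi)W$ and $b:=(I-a)^{-1}-I$. The operator-valued function $b$ is smooth and supported in $[-1,1]^d$. A derivative of order $r$ is a sum of products containing at most $r+1$ factors $(I-a)^{-1}$. Integrating by parts $d+2$ times gives $\|\check b(y)\|\le C\gamma^{d+3}(1+|y|)^{-d-2}$, and so
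$$\int(1+|y|)\|\check b(y)\|\,dy\le C\gamma^{d+3}.$$
Define, with integrals in the strong sense,
$$T_m:=U_mZ+V_mW=\int\tau_{z/m}\,\check a(z)\,dz,\qquad\Theta_m:=\int\check b(y)\,\tau_{y/m}\,dy .$$
The identity $b=a+ba$ gives $\check b=\check a+\check b*\check a$. Substituting this into the term $\Theta_m$ of $\Theta_m-T_m-\Theta_mT_m$, we obtain
$$(I+\Theta_m)(I-T_m)-I=\int[\check a(z),\tau_{z/m}]\,dz+\iint\check b(y)\,[\check a(z),\tau_{(y+z)/m}]\,dy\,dz .$$
Now $[\check a(z),\tau_h]=\check\psi(z)[W,\tau_h]$. Splitting a translation into $\lceil|y|\rceil$ equal steps gives $\|[W,\tau_{y/m}]\|\le(1+|y|)\eta_m$. The right-hand side therefore has norm at most $C\gamma^{d+3}\eta_m$, which is at most $1/2$ if $C_0$ is large. It follows that
$$\|X\|_\infty\le2(1+\|\Theta_m\|)\,\|(I-T_m)X\|_\infty\quad\text{for all }X .$$
Since $T_m$ has finite rank, the injective operator $I-T_m$ is invertible. The bound follows from $\|\Theta_m\|\le C\gamma^{d+3}$. ∎

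### B. Spectrum analysis of the tapered truncation

We choose $\sigma$ so that
$$\|A\|_\sigma\le1/4. \tag{14}$$
This holds for all large $\sigma$. For bounded $A$, one may take $\sigma=4\|A\|_\infty$, so no knowledge of $c$ or $\alpha$ is needed. Let $\mathcal A_m,\mathcal N_m$ be the sections of $\mathcal A,\mathcal N$ to $|k|\le m$. Let $\mathcal U_m,\mathcal V_m$ be the diagonal matrices of the weights.

**Theorem 1.** Let $A\in\mathbb S$ be Hurwitz and satisfy (14), and use the tapered truncation. There is $C_1$, depending only on $d,\varphi,\psi$, with the following property. If
$$C_1\kappa^{d+3}\,w_A(1/m)\le1, \tag{15}$$
which is true for all large $m$, then:

1. $I-\Gamma_m$ is invertible and $\|(I-\Gamma_m)^{-1}\|\le C_1\kappa^{d+3}$;
2. the finite matrix $\mathcal A_m\mathcal V_m-\mathcal N_m-\sigma(I-\mathcal U_m)$ is Hurwitz.

*Proof:* Let $\operatorname{Re}\lambda\ge0$, $Z:=\sigma H_{\sigma+\lambda}$ and $W:=H_{\sigma+\lambda}M$. By (3) and (14), $\|Z\|\le1$, $\|W\|\le1/2$ and $\eta_m\le2w_A(1/m)$. Fix $\xi$.

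If $\varphi(\xi)=0$, the inverse of $I-\psi(\xi)W$ has norm at most $2$. Otherwise $\psi(\xi)=1$. With $X=F+Y$, the equation $(I-\varphi(\xi)Z-W)X=F$ becomes
$$DY+MY-sY+(\sigma\varphi(\xi)+M)F=0,\qquad s:=\lambda+\sigma(1-\varphi(\xi)).$$
By Lemma 1, it has a unique solution, and $\|Y\|_\infty\le\frac32\kappa\|F\|_\infty$. Lemma 2 thus applies with $\ell=1$ and $\gamma=3\kappa$. The case $\lambda=0$ is assertion 1.

The same argument works for $X\mapsto A^*X$ in place of $M$. It shows that
$$DX+V_m(A^*X)-\sigma(I-U_m)X=\lambda X$$
has no nonzero solution in $\mathbb P_m$ when $\operatorname{Re}\lambda\geq0$. On each column of $X$, the left-hand side acts as the adjoint of the matrix in assertion 2. ∎

### C. Example

The plain truncation has no such uniform invertibility. Consider
$$A(\theta):=\begin{pmatrix}-\frac12+j\beta&e^{j\theta_1}\\ e^{-j\theta_1}&-\frac12-j\beta\end{pmatrix},\qquad\beta:=\frac{\omega_1}2-1. \tag{16}$$
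This is a real system written in the coordinates $(x_1\pm jx_2)/\sqrt2$.

**Proposition 1.** The matrix (16) is Hurwitz with $c=8$ and $\alpha=1/4$, for every $\omega_1$.

1. If $d=1$ and $\omega=1/m$, the plain truncation of order $m$ is singular.
2. If $d=2$ and $\omega=(2,\nu)$ with $\nu>2$ irrational, there are a continuous positive definite $Q$ and orders $m_i\to\infty$ at which the plain truncation is either singular or satisfies $\|\tilde P_{m_i}\|_{L^2}\ge8^i$.

*Proof:* Along a line, the substitution $x=\mathrm{diag}(e^{j\theta_1/2},e^{-j\theta_1/2})y$ gives
$$\dot y=\Big(-\tfrac12Id_2+\begin{pmatrix}-j&1\\1&j\end{pmatrix}\Big)y.$$
The last matrix has square zero and norm $2$. Hence $|\Phi_\theta(t)|\le(1+2t)e^{-t/2}\le8e^{-t/4}$.

For $m\ge1$, put
$$X^{(m)}:=e^{jm\theta_1}\begin{pmatrix}1&0\\(1-j)e^{-j\theta_1}&1\end{pmatrix}.$$
Direct multiplication gives
$$(D+M)X^{(m)}=j(m\omega_1-1)X^{(m)}+\begin{pmatrix}0&2e^{j(m+1)\theta_1}\\0&0\end{pmatrix}. \tag{17}$$
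The projection $\Pi_m$ deletes the last term. This proves assertion 1.

Consecutive continued fraction convergents of $\nu$ have coprime numerators, so infinitely many numerators are odd. We can therefore choose increasing integers $l_i\ge64^i$ and integers $m_i$ with $0<|2m_i-1-l_i\nu|<1/l_i$. As $\nu>2$, we have $l_i<m_i$. Set
$$Y_i:=e^{-jl_i\theta_2}X^{(m_i)},\qquad Q:=Id_2+\sum_{i\ge1}l_i^{-1/2}(Y_i+Y_i^*).$$
Since $|Y_i|\le2$, the function $Q$ is continuous and $Q\ge\frac37Id_2$.

The matrix $A$ does not depend on $\theta_2$, so (8) splits according to $k_2$. Suppose that (8) is nonsingular at order $m_i$. By (17), the part $k_2=-l_i$ of its solution is
$$\frac{j\,l_i^{-1/2}}{2m_i-1-l_i\nu}\,Y_i .$$
This part has a phasor of norm at least $l_i^{1/2}\ge8^i$. ∎

## V. Solving Harmonic Lyapunov equation

The preceding analysis gives the main result.

**Theorem 2.** Let $d\geq1$ and $\omega\in\mathbb R^d$ be arbitrary. Let $A\in\mathbb S$ be Hurwitz and satisfy (14), and let $m$ satisfy (15). For every $Q\in\mathbb S$, the tapered truncation has a unique solution, and
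$$E_m(P)\le\|\mathcal P-\tilde{\mathcal P}_m\|_{\ell^2}\le C_2\,\kappa^{d+3}E_{\rho m}(P), \tag{18}$$
where $C_2$ depends only on $d,\varphi,\psi$. In particular, $\tilde{\mathcal P}_m\to\mathcal P$ in operator norm.

*Proof:* Lemma 1 gives the solution $P\in C^0$. The upper bound follows from (1), (11), (13) and Theorem 1. The lower bound holds because $\tilde P_m\in\mathbb P_m$. ∎

**Remark 2.** If $A$ is Lipschitz, (15) holds as soon as $m\ge C_1\kappa^{d+3}\mathrm{Lip}(A)/\sigma$. The dimension $n$ and the frequencies then affect this threshold, and the constant in (18), only through $c$ and $\alpha$. By Proposition 1, the plain truncation admits no such threshold, even for $d=1$.

**Corollary 1.** Under the assumptions of Theorem 2, the error is:

1. $O(w_A(1/m)+w_Q(1/m))$ in general;
2. $O(m^{-r})$ if $A,Q\in C^r(\mathbb T^d)$, for an integer $r\geq1$;
3. $O(m^{-1+1/p})$ if $d=1$ and $A,Q\in L^p$, for $1<p\le\infty$.

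*Proof:* Since $\psi=1$ near $0$, the function $\check\psi$ has integral one and its higher moments vanish. By (12), $\|P-V_mP\|_\infty\le C\sup_{|h|\le1/m}\|\tau_hP-P\|_\infty$. By Taylor's formula, it is $O(m^{-r})$ when $P\in C^r$. Applied at order $\lfloor\rho m\rfloor$, these estimates bound $E_{\rho m}(P)$.

For 1, the difference $\tau_hP-P$ solves (7) with $Q$ replaced by
$$(\tau_hA-A)^*\tau_hP+\tau_hP\,(\tau_hA-A)+\tau_hQ-Q,$$
and Lemma 1 applies. For 2, the operator $I-\Gamma$ is invertible by the proof of Theorem 1 with $\xi=0$. Thus $\tau_hP=(I-\Gamma[\tau_hA])^{-1}H\tau_hQ$ is a $C^r$ function of $h$ with values in $C^0$. For 3, we have $DP\in L^p$, so $P$ is Hölder continuous with exponent $1-1/p$. ∎

A waveform $F=f(k\cdot\theta)$, with $f$ of bounded variation and $k\cdot\omega\ne0$, has $w_F(\delta)=O(\delta)$. So do finite sums of products of such waveforms. The error is therefore $O(1/m)$ for data built from square, triangular and sawtooth signals of arbitrary frequencies.

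We next return to the setting of [1], without assuming stability. The argument is the classical compact perturbation one [7], [9], carried out with $L^1$ coefficients in the uniform norm. We use Kolmogorov's theorem [18]: over real $2\pi$-periodic functions $f$ with Lipschitz constant at most one,
$$\sup_f\|f-\Pi_mf\|_\infty=\frac4{\pi^2}\frac{\log m}m+O(1/m). \tag{19}$$

**Theorem 3.** Let $d=1$ and $A\in L^1$, with Floquet multipliers $\mu_1,\dots,\mu_n$. The following are equivalent:

- (a) $\bar\mu_i\mu_l\ne1$ for all $i,l$.
- (b) For every $Q\in L^1$, the plain truncation is uniquely solvable for large $m$, and its solutions converge in operator norm.

In this case, (7) has a unique solution $P$. For both truncations and any $\sigma>0$, the operators $(I-\Gamma_m)^{-1}$ are uniformly bounded for large $m$, and $\varepsilon_m(P)\to0$. Moreover:

1. The plain truncation satisfies $\|P-\tilde P_m\|_\infty=(1+o(1))\|P-\Pi_mP\|_\infty$, uniformly in $Q$.
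2. If $A\in L^\infty$, the plain truncation satisfies
$$\sup_{Q\in L^\infty,\ DP\neq0}\frac{\|\mathcal P-\tilde{\mathcal P}_m\|_{\ell^2}}{\|A^*P+PA+Q\|_\infty}=\Big(\frac4{\pi^2}+o(1)\Big)\frac{\log m}{\omega m}.$$
3. The tapered truncation satisfies $\|P-\tilde P_m\|_\infty\le CE_{\rho m}(P)$, with $C$ independent of $Q$.

*Proof:* The operator $\Pi_mH$ is convolution with $\sum_{|k|\le m}e^{jk\theta}/(\sigma-jk\omega)$. For $k\neq0$ the coefficients equal $j/(k\omega)+O(k^{-2})$, and the partial sums of $\sum k^{-1}\sin k\theta$ are uniformly bounded [14]. Hence
$$\|\Pi_mHF\|_\infty+\|HF\|_\infty\le C\|F\|_{L^1}. \tag{20}$$
The Cauchy–Schwarz inequality also gives $\|(I-\Pi_m)HF\|_\infty\le Cm^{-1/2}\|F\|_{L^2}$. Approximating $F$ and $A$ in $L^1$ by bounded functions, we obtain
$$\|(I-\Pi_m)HF\|_\infty\to0\quad(F\in L^1),\qquad\|(I-\Pi_m)\Gamma\|\to0 .$$
Thus $\Gamma$ is compact, and so is $H$ (take $A=0$). The tapered operators $U_m,V_m$ are uniformly bounded and converge strongly to $I$. Consequently $\|\Gamma_m-\Gamma\|\to0$ for both truncations.

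The kernel of $I-\Gamma$ corresponds to the solutions of $\Phi_0(T)^*X_0\Phi_0(T)=X_0$. The map on the left has eigenvalues $\bar\mu_i\mu_l$. By the Fredholm alternative, (a) is equivalent to the invertibility of $I-\Gamma$.

Under (a), the inverses $(I-\Gamma_m)^{-1}$ are therefore uniformly bounded for large $m$. Since $P=H(\sigma P+MP+Q)$, we have $\Pi_mP\to P$ uniformly. Then (11) and (13) give (b) and assertion 3. Conversely, under (b) each limit satisfies (7), phasor by phasor. The closed range of $I-\Gamma$ then contains all trigonometric polynomials, which implies (a).

For assertion 1, we have $\varepsilon_m(P)=P-\Pi_mP$ and
$$P-\tilde P_m-\varepsilon_m(P)=(I-\Gamma_m)^{-1}\Gamma_m\,\varepsilon_m(P).$$
It suffices to show that $\Gamma X^{(m)}\to0$ whenever $\|X^{(m)}\|_\infty\le1$ and $\Pi_mX^{(m)}=0$. Trigonometric polynomials are dense in $L^1$, so every fixed phasor of $(\sigma+M)X^{(m)}$ tends to zero. The relatively compact sequence $\Gamma X^{(m)}$ thus has zero as its only cluster point.

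For assertion 2, $P$ ranges over all Lipschitz matrix functions as $Q$ ranges over $L^\infty$. The denominator equals $\omega\,\mathrm{Lip}(P)$. In view of assertion 1, the upper bound follows from (19) applied to $\operatorname{Re}(x^*Py)$, with $|x|=|y|=1$. The lower bound follows by taking $P=f\,Id_n$. ∎

**Remark 3.** Fix $d=1$ and a bounded $A$ satisfying (a), and consider the worst case over $\|Q\|_\infty\le1$. The functions in (19) can be taken with mean zero, and then $P=f\,Id_n$ corresponds to a uniformly bounded $Q$. The plain error thus has exact order $\log m/m$, whereas the tapered error is $O(1/m)$. No approximation of bandwidth $m$ has a better order. Indeed, $P=(m+1)^{-1}\cos((m+1)\theta)Id_n$ comes from a uniformly bounded $Q$ and has $E_m(P)\ge1/(2m+2)$.

With several frequencies and no stability, the damping path of Section IV may meet the spectrum. We avoid this by coupling (7) to its adjoint. With the tapered $V_m$, we look for $X,Y\in\mathbb P_m$ such that
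$$\begin{aligned}DX+V_m(A^*X+XA+Q)&=\sigma(I-V_m)Y,\\ DY-V_m(AY+YA^*)&=\sigma(I-V_m)X.\end{aligned} \tag{21}$$
Pairing a system with its adjoint through an indefinite quadratic form is a device of dichotomy theory [19]. The localization in Step 1 below follows Mather [20].

**Theorem 4.** Suppose that two components of $\omega$ have an irrational ratio, and let $A\in\mathbb S$. Assume that (7) has exactly one solution in $C^0$ for every $Q\in C^0$. Then the same is true for every $Q\in\mathbb S$. For any $\sigma>0$ and all large $m$, system (21) is uniquely solvable, and
$$\|\mathcal P-\mathcal T(X)\|_{\ell^2}+\|\mathcal T(Y)\|_{\ell^2}\le CE_{\rho m}(P).$$
Neither $C$ nor the threshold on $m$ depends on $Q$.

*Proof:* By the closed graph theorem, $\|P\|_\infty\le C\|Q\|_\infty$ for continuous $Q$. By the assumption on $\omega$, each line is injective in $\mathbb T^d$.

*Step 1: on every line, the equations $\dot X+MX=0$ and $\dot Y=AY+YA^*$ have no nonzero solution bounded on $\mathbb R$.*

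Put $X_\theta(t):=\Phi_\theta(t)^{-*}X_0\Phi_\theta(t)^{-1}$ with $X_0\ne0$, and suppose that $|X_\theta(t)|\le b$ for some $\theta$ and all $t$. Given $N>0$, choose a small $(d-1)$-dimensional disc $\Delta$, centred at $\theta$ and orthogonal to $\omega$. If it is small enough, the map $(\theta',t)\mapsto\theta'+\omega t$ is injective on $\Delta\times[-N,N]$, and $|X_{\theta'}(t)|\le2b$ there.

Let $\chi_1,\chi_2$ be smooth bumps with values in $[0,1]$, supported inside $\Delta$ and $(-1,1)$, with $\chi_1(\theta)=\chi_2(0)=1$. Define
$$P(\theta'+\omega t):=\chi_1(\theta')\chi_2(t/N)X_{\theta'}(t)$$
in this tube, and $P:=0$ elsewhere. Then $P$ solves (7) for a continuous $Q$ with $\|Q\|_\infty\le2b\|\chi_2'\|_\infty/N$. As $\|P\|_\infty\ge|X_0|$, this is impossible for large $N$.

Now let $Y$ be a nonzero bounded solution of the second equation. It vanishes nowhere. For continuous $Q$, we have $\frac d{dt}\operatorname{tr}(Y^*P)=-\operatorname{tr}(Y^*Q)$ along the line. Put $I_\epsilon:=\int_{\mathbb R} e^{-\epsilon|t|}|Y|\,dt$. Integration by parts gives
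$$\Big|\int_{\mathbb R}e^{-\epsilon|t|}\operatorname{tr}(Y^*Q)\,dt\Big|\le C\epsilon\,\|Q\|_\infty I_\epsilon .$$
By Tietze's theorem and a radial retraction, we can choose $\|Q\|_\infty\le1$ with $Q=Y/|Y|$ on the segment $|t|\le N$. Letting $N\to\infty$ gives $I_\epsilon\le C\epsilon I_\epsilon$, which is false for small $\epsilon$.

*Step 2: a path of invertible operators.*

For a pair $z=(X,Y)$, put $\mathbf Jz:=(Y,X)$ and $\mathbf Mz:=(MX,-AY-YA^*)$. Let $\mathbf H:=(\sigma\mathbf J-D)^{-1}$. On the two eigenspaces of $\mathbf J$, it acts as $H$ and as $F\mapsto-\int_0^\infty e^{-\sigma t}F(\theta-\omega t)dt$. It is therefore bounded from $\mathbb S^2$ to $(C^0)^2$. Set $W:=\mathbf H(\sigma\mathbf J+\mathbf M)$.

We claim that $I-vW$ is bounded below for each $v\in[0,1]$. Otherwise, take $\|z_i\|_\infty=1$ with $f_i:=(I-vW)z_i\to0$. The functions $y_i:=z_i-f_i$ satisfy $\|y_i\|_\infty\to1$ and
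$$Dy_i+v\mathbf My_i-\sigma(1-v)\mathbf Jy_i=-v(\sigma\mathbf J+\mathbf M)f_i\to0\quad\text{in }\mathbb S^2 .$$
Choose $\theta_i$ maximizing $|y_i|$, and pass to a subsequence along which $\theta_i$ and $y_i(\theta_i)$ converge. By Gronwall's inequality, $y_i(\theta_i+\omega t)$ converges locally uniformly. The limit $y=(X,Y)$ is a nonzero bounded solution, on the limiting line, of
$$\dot y+v\mathbf My=\sigma(1-v)\mathbf Jy .$$
For $v=1$, this contradicts Step 1. For $v<1$, the terms containing $A$ cancel in the derivative of $\operatorname{tr}(Y^*X)$, leaving
$$\frac d{dt}\operatorname{Re}\operatorname{tr}(Y^*X)=\sigma(1-v)\operatorname{tr}(X^*X+Y^*Y).$$
As $y$ is bounded, it is square integrable. It thus tends to zero along sequences of times going to $\pm\infty$. Integrating between these times gives $y=0$, a contradiction.

The set of $v\in[0,1]$ for which $I-vW$ is invertible contains $0$ and is open. It is also closed, since a norm limit of invertible operators is invertible if it is bounded below. Hence it equals $[0,1]$, and the inverses are uniformly bounded by compactness.

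*Step 3: conclusion.*

For $Q\in\mathbb S$, the equation $(I-W)z=\mathbf H(Q,0)$ has a unique solution. It decouples into (7) and a homogeneous equation for $Y$, so $z=(P,0)$. System (21) reads $(I-V_mW)z_m=V_m\mathbf H(Q,0)$. Therefore
$$(I-V_mW)(z-z_m)=(I-V_m)z .$$
Lemma 2 applies with $Z=0$ and $\eta_m\le Cw_A(1/m)\to0$. The result follows from $\|(I-V_m)P\|_\infty\le CE_{\rho m}(P)$. ∎

The next result gives a stopping test that involves neither $P$ nor the transition matrix.

**Corollary 2.** Let $A\in\mathbb S\cap L^\infty$ and $Q\in\mathbb S$, with $Q=Q^*\ge q\,Id_n$ and $q>0$. For a Hermitian $X\in\mathbb P_m$, set
$$Y:=H(DX+MX+Q),\qquad\epsilon:=(\sigma+2\|A\|_\infty)\|Y\|_\infty/q .$$
If $\epsilon<1$ and $X+Y>0$ on $\mathbb T^d$, then $A$ is Hurwitz and
$$(1-\epsilon)P\le X+Y\le(1+\epsilon)P .$$
Conversely, if $A$ is Hurwitz and (14) holds, the tapered solution passes this test for all large $m$, with $\epsilon\le CE_{\rho m}(P)$.

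*Proof:* The definition of $Y$ gives $(D+M)(X+Y)+Q=(\sigma+M)Y$, whose norm is at most $\epsilon q$. Hence
$$(1-\epsilon)Q\le-(D+M)(X+Y)\le(1+\epsilon)Q .$$
Thus $X+Y$ defines a strict quadratic Lyapunov function, and (5) gives the enclosure. For the converse, $P>0$ by (5), and $Y=(\Gamma-I)(\tilde P_m-P)$. Apply Theorem 2. ∎

## VI. Solving Harmonic Riccati Equations

With $G:=BR^{-1}B^*$, the harmonic Riccati equation is
$$(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)-\mathcal P\,\mathcal T(G)\,\mathcal P+\mathcal Q=0,$$
or, in symbol form,
$$DP+A^*P+PA-PGP+Q=0. \tag{22}$$
A Hermitian solution $P\in C^0$ is *stabilizing* if $A-GP$ is Hurwitz. A gain $K$ is stabilizing if $A-BK$ is Hurwitz.

**Assumption 1.** The functions $A,Q$ belong to $\mathbb S$, and $B,R,R^{-1}$ belong to $\mathbb S\cap L^\infty$, with $Q=Q^*\ge0$ and $R=R^*>0$. There are $K_0,L\in\mathbb S\cap L^\infty$ such that $A-BK_0$ and $A-LQ$ are Hurwitz.

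The condition on $L$ expresses detectability. It holds if $Q\ge q\,Id_n$ with $q>0$, or if $d=1$ and $Q>0$ a.e., as in [1]. To see this, take $L=\ell\,Id_n$ with $\ell$ large and use $\frac d{dt}|x|\le(|A|-\ell\lambda_{\min}(Q))|x|$.

Kleinman's iteration [21] defines $S_i$ as the solution of (7) for the data $(A-BK_i,\ Q+K_i^*RK_i)$, and sets $K_{i+1}:=R^{-1}B^*S_i$. We first prove its uniform convergence in our setting, using Kleinman's monotonicity argument and Datko's stability argument [22].

**Lemma 3.** Under Assumption 1, all the gains $K_i$ are stabilizing. The sequence $S_i$ decreases and converges uniformly to the unique stabilizing solution $P\ge0$ of (22). Moreover,
$$\|\tau_hP-P\|_\infty\le C(w_A+w_G+w_Q)(|h|). \tag{23}$$

*Proof:* Along a line, let $\dot x=Ax+Bu$ and $g:=x^*Qx+u^*Ru$. Write $\dot x=(A-LQ)x+LQx+Bu$, where $|LQx+Bu|^2\le C(1+|Q|)g$. Let $\alpha$ be the decay rate of $A-LQ$. The integrals $\int_0^te^{-\alpha(t-r)}(1+|Q|)dr$ are uniformly bounded. Variation of constants and the Cauchy–Schwarz inequality give
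$$|x(t)|^2\le Ce^{-2\alpha t}|x(0)|^2+C\int_0^te^{-\alpha(t-r)}g(r)\,dr .$$
Hence
$$\sup_{t\ge0}|x|^2+\int_0^\infty|x|^2dt\le C\Big(|x(0)|^2+\int_0^\infty g\,dt\Big). \tag{24}$$
Suppose that a feedback has cost $\int_0^\infty g\le b|x(0)|^2$ on every line. With $b':=C(1+b)$, we apply (24) from each intermediate time and get $t|x(t)|^2\le b'\int_0^t|x|^2\le b'^2|x(0)|^2$. The closed loop is therefore Hurwitz, with constants depending only on $b'$.

For Hermitian $X$ and $K_X:=R^{-1}B^*X$, completion of squares gives
$$(A-BK)^*X+X(A-BK)+K^*RK=MX-XGX+(K-K_X)^*R(K-K_X).$$
If $K_i$ is stabilizing, then $S_i\ge0$ by (5). The identity, used with $K=K_i$ and $K=K_{i+1}$, yields
$$DS_i+(A-BK_{i+1})^*S_i+S_i(A-BK_{i+1})+Q+K_{i+1}^*RK_{i+1}\le0 .$$
The cost of $K_{i+1}$ is thus at most $x(0)^*S_i(\theta)x(0)$. By induction, $0\le S_{i+1}\le S_i\le S_0$, and the closed loops are Hurwitz with common constants.

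Let $P$ be the pointwise limit. By dominated convergence, it solves the Riccati differential equation on every line. By Gronwall's inequality, its closed loop obeys the same exponential bound.

Denote the restrictions to two lines by the indices $1,2$. The difference $\Delta:=P_1-P_2$ satisfies
$$\dot\Delta+(A_1-G_1P_1)^*\Delta+\Delta(A_2-G_2P_2)=-F,$$
$$F:=P_1(A_1-A_2)+(A_1-A_2)^*P_2-P_1(G_1-G_2)P_2+Q_1-Q_2 .$$
Integrating against the two closed-loop transition matrices, as in Lemma 1, proves (23). Hence $P$ is continuous, and Dini's theorem applied to $\operatorname{tr}(S_i-P)$ gives uniform convergence. The same identity for two stabilizing solutions on one line has $F=0$, which gives uniqueness. ∎

We now fix one order $m$ for all steps. Set $\tilde K_0:=K_0$. Let $\tilde S_i$ solve (8) for the data $(A-B\tilde K_i,\ Q+\tilde K_i^*R\tilde K_i)$, and put $\tilde K_{i+1}:=R^{-1}B^*\tilde S_i$. A fixed order is used in the simulations of [1, Sec. VII], although [1, Thm. 13] chooses it step by step.

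**Theorem 5.** Let Assumption 1 hold. Use either the plain truncation with $d=1$, or the tapered truncation with any $d$ and with $\sigma$ so large that
$$\|A\|_\sigma+\sigma^{-1}\max\big(\|BK_0\|_\infty,\ \|G\|_\infty\|S_0\|_\infty\big)\le1/4. \tag{25}$$
There are $m_0$, $i_0$ and $C$ such that, for every $m\ge m_0$:

1. all steps are uniquely solvable, and every $\tilde K_i$ stabilizes the untruncated system;
2. $\tilde S_i$ converges to some $\tilde P_m\in\mathbb P_m$, with $\|\tilde S_i-\tilde P_m\|_\infty\le C\,2^{-2^{i-i_0}}$ for $i\ge i_0$;
3. $A-G\tilde P_m$ is Hurwitz, with constants independent of $m$;
4. $\|\mathcal P-\tilde{\mathcal P}_m\|_{\ell^2}$ is at most $CE_{\rho m}(P)$ in the tapered case and at most $C\|P-\Pi_mP\|_\infty$ in the plain case. Both bounds tend to zero.

*Proof:* By (12) or (20), there is $\Lambda$, independent of $m$, with $\|V_mHF\|_\infty\le\Lambda\|F\|_\infty$ for bounded $F\in\mathbb S$. In particular,
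$$\|\Gamma_m[A_1]-\Gamma_m[A_2]\|\le2\Lambda\|A_1-A_2\|_\infty. \tag{26}$$
In the tapered case, (25) ensures (14) for each $A-BK_i$ and for $A-GP$. For each of these matrices, Theorems 1–3 give inverses bounded uniformly in large $m$, and convergent truncated solutions.

*Step 1: finitely many iterations.* Fix $i$, and suppose that $\|\tilde K_i-K_i\|_\infty\to0$ as $m\to\infty$. This is true for $i=0$. Then $\tilde K_i$ is stabilizing for large $m$. In the form (10), the operator and right-hand side defining $\tilde S_i$ differ by $o(1)$ from those obtained with $K_i$. Hence $\tilde S_i$ exists for large $m$, is Hermitian, and tends to $S_i$. By induction, this holds for each fixed $i$.

*Step 2: the truncated Riccati equation.* On the Hermitian elements of $C^0$, define
$$F_m(X):=X-\sigma U_mHX-V_mH(MX-XGX+Q).$$
Then $F_m'(X)=I-\Gamma_m[A-GX]$ and
$$F_m(X+Y)=F_m(X)+F_m'(X)Y+V_mH(YGY). \tag{27}$$
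Comparison with (10) shows that $\tilde S_i\mapsto\tilde S_{i+1}$ is Newton's method for $F_m$. As in (11), $F_m(P)=\varepsilon_m(P)$, which tends to zero.

Put $\zeta:=\Lambda\|G\|_\infty$. By (26), we can choose $\gamma,r>0$, with $4\gamma\zeta r\le1$, such that the following holds for all large $m$. Whenever $\|X-P\|_\infty\le3r$, we have $\|F_m'(X)^{-1}\|\le\gamma$, and $A-GX$ is Hurwitz with common constants.

For large $m$, $\delta:=2\gamma\|\varepsilon_m(P)\|_\infty\le r$. The map
$$Y\mapsto-F_m'(P)^{-1}\big(\varepsilon_m(P)+V_mH(YGY)\big)$$
sends the closed ball of radius $\delta$ into itself, since $\delta/2+\gamma\zeta\delta^2\le\delta$. Its Lipschitz constant there is at most $2\gamma\zeta\delta\le1/2$. Its fixed point gives a zero $\tilde P_m=P+Y$ of $F_m$, which necessarily lies in $\mathbb P_m$. Assertion 3 follows, and so does assertion 4, by (11) and (13).

*Step 3: all remaining iterations.* Choose $i_0$ with $\|S_{i_0}-P\|_\infty<r$. By Step 1, $e_i:=\|\tilde S_i-\tilde P_m\|_\infty$ satisfies $e_{i_0}\le2r$ for large $m$. If $e_i\le2r$, then $\|\tilde S_i-P\|_\infty\le3r$. The next gain is then stabilizing, and the next step is uniquely solvable. By (27),
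$$e_{i+1}\le\gamma\zeta e_i^2\le e_i^2/(4r).$$
Thus $e_i\le4r\,2^{-2^{i-i_0}}$ for all $i\ge i_0$. This proves assertions 1 and 2. ∎

## VII. Harmonic LQ control design

Consider $\dot x=Ax+Bu$ with $x(0)=x_0$, along the line through $\theta$. The cost is $J(u):=\int_0^\infty(x^*Qx+u^*Ru)\,dt$.

**Corollary 3.** In the tapered case of Theorem 5, let $m\geq m_0$. The feedback $u_m:=-R^{-1}B^*\tilde P_mx$ is exponentially stabilizing and, for all $\theta$ and $x_0$,
$$0\le J(u_m)-\min_uJ(u)\le CE_{\rho m}(P)^2|x_0|^2 .$$
The right-hand side is $O(m^{-2})|x_0|^2$ if $d=1$ and $A,Q$ are bounded. The same rate holds for any $d$ if $(w_A+w_G+w_Q)(\delta)=O(\delta)$.

*Proof:* By (24), a control of finite cost gives a square integrable state. Completion of squares then yields
$$J(u)=x_0^*P(\theta)x_0+\int_0^\infty(u+K_Px)^*R(u+K_Px)\,dt .$$
The minimum is attained at $u=-K_Px$. For $u_m$, the integrand equals $x^*(\tilde P_m-P)G(\tilde P_m-P)x$, and assertions 3 and 4 of Theorem 5 give the bound. In the two special cases, $P$ is Lipschitz by (22) or (23), so $E_{\rho m}(P)=O(1/m)$. ∎

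The example of [1, Sec. VII] has square, triangular and sawtooth coefficients and constant weights. Given a stabilizing initial gain, Corollary 3 guarantees a cost excess $O(m^{-2})$ for it. The guarantee persists if the three signals are driven at unrelated frequencies, provided that a stabilizing gain in $\mathbb S\cap L^\infty$ is available for the new system.

## VIII. Conclusion

For Hurwitz systems with Stepanov coefficients, tapering gives a quasi-optimal solution of the harmonic Lyapunov equation for any finite number of frequencies, without adding unknowns. It removes the logarithmic loss of the plain truncation for one frequency and its possible failure for two. Stability can be replaced by unique solvability, with doubled unknowns in the incommensurate case. Under Assumption 1, the Riccati equation is solved with the same accuracy at a fixed order. The dependence of the constants on the data has been quantified only for the Hurwitz Lyapunov equation, and the exponent $d+3$ is not claimed to be optimal.
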